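# On the Computational Value of Pairwise Constraints: A Separation from Labels under Indistinguishability Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise constraint reports whether two independently drawn examples have the same label. In noiseless binary classification, such constraints are statistically about as informative as labels, up to a global sign. We show that they need not be as useful to a polynomial-time learner. Assuming indistinguishability obfuscation and injective one-way functions, we construct, for every $\eta<1/2$, a concept class that is efficiently learnable under all distributions from labels flipped with probability $\eta$, but is not efficiently learnable, even weakly, from noiseless constraints. On the hard distributions the constraints cannot replace any constant fraction of the labels.

Under the same assumptions, we classify all supervision schemes that pass the binary labels of a fixed number of independent examples through a fixed finite channel. Such a scheme preserves the efficient learnability of every class if and only if, for each of the two labels, some output identifies an example with that label with certainty. The hard classes are cryptographic constructions, not linear classifiers.

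## 1. Introduction

Labels are often expensive, and many learning methods try to replace them with cheaper supervision. Pairwise constraints are a basic example. Zhang and Yan (2007) asked how much these constraints are worth when they are plentiful and labels are scarce. They showed that the least squares linear classifier can be recovered efficiently from constraints, up to a sign that a few labels determine. In their simulation, one constraint was worth between one half and one label. Related work shows that the statistical equivalence extends to general classes (Bar-Hillel & Weinshall, 2003; Bao et al., 2022). This leaves the computational question: can every class that is efficiently learnable from labels also be learned efficiently from constraints?

In this paper we show that the answer is no, assuming indistinguishability obfuscation and injective one-way functions. We construct a class that is efficiently learnable even from very noisy labels. For each polynomial bound on the number of constraints, it has a hard distribution with a sharp label requirement $m$. For any fixed $\delta>0$, an efficient learner finds the target exactly from $(1+\delta)m$ labels. With $(1-\delta)m$ labels and all the constraints, every efficient learner has expected error close to $1/2$. The same holds for constraint graphs fixed in advance, provided their components are small and the labels implied by transitivity are counted (Theorem 6).

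The argument applies to other forms of weak supervision. For binary labels and fixed finite channels, it shows under the same assumptions that a scheme can always substitute for labels exactly when its outputs already reveal certain labels of both kinds (Theorem 7).

## 2. Review

**Learning.** A concept class consists of families $\mathcal C_n$ of functions with values in $\{\pm1\}$. Their inputs, descriptions and evaluation times are polynomial in $n$. Examples are drawn independently from an unknown distribution $P_X$ and labeled by an unknown $c\in\mathcal C_n$. A hypothesis is any circuit $h$, and $\mathrm{err}(h)=\Pr[h(X)\ne c(X)]$.

The class is *efficiently learnable from labels* if one algorithm, running in time $\mathrm{poly}(n,1/\varepsilon)$, achieves error at most $\varepsilon$ with probability at least $2/3$ for every $P_X$ and $c$. Repetition and validation raise this probability to $0.9$. With *noise rate* $\eta$, each training label is flipped independently with probability $\eta$.

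A *scheme* $W$ with group size $t$ is a channel from $\{\pm1\}^t$ to a finite set. An observation consists of $t$ independent examples and an output $z\sim W(\cdot\mid y)$, where $y$ is the vector of their labels. Pairwise constraints have $t=2$ and $z=y_1y_2$. Efficient learning *from $W$* is defined as above, using the sign-insensitive error $\min\{\mathrm{err}(h),1-\mathrm{err}(h)\}$.

A hypothesis with error $e$ violates a random constraint with probability $2e(1-e)\ge\min\{e,1-e\}$. Hence $O(\log|\mathcal C_n|/\varepsilon)$ constraints suffice when computation is free. In particular, a separation requires some hardness assumption.

**Cryptography.** Two distributions are *indistinguishable* if every polynomial-size circuit family tells them apart with negligible advantage, meaning $n^{-\omega(1)}$.

**Assumption A.** The following exist, with security against polynomial-size circuits.

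1. An *indistinguishability obfuscator* $\mathcal O$ (Barak et al., 2012). This randomized polynomial-time algorithm maps a circuit to one computing the same function. If two circuits have the same size and compute the same function, their obfuscations are indistinguishable.
2. An injective one-way function $\varphi$. A keyed family suffices.

Jain et al. (2021) construct obfuscation from subexponential versions of well-studied assumptions. We use two standard consequences of the second item.

* *Puncturable pseudorandom functions* $F_K:\{0,1\}^n\to\{0,1\}^n$ exist (Goldreich et al., 1986; see Sahai & Waters, 2014). They are pseudorandom functions with an extra property. For any set of at most $n$ inputs chosen independently of $K$, a polynomial-size punctured key evaluates $F_K$ outside the set, and the values on the set remain pseudorandom given that key. We pad inputs and truncate outputs as needed.
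* For uniform $u,v\in\{0,1\}^\lambda$, the triples $(\varphi(u),v,\langle v,u\rangle)$ and $(\varphi(u),v,1\oplus\langle v,u\rangle)$ are indistinguishable, where the inner product is modulo 2 (Goldreich & Levin, 1989).

**Two further tools.** A polynomial $Q$ of degree at most $D$ in independent uniform signs satisfies $\|Q\|_p\le(p-1)^{D/2}\|Q\|_2$ for $p\ge2$. This is hypercontractivity (O'Donnell, 2014, Chapter 9).

Given a finite field $\mathbb F$, a set $H\subseteq\mathbb F^2$ and $1\le\lambda<|\mathbb F|$, one can list all polynomials of degree at most $\lambda$ whose graphs contain more than $\sqrt{\lambda|H|}$ points of $H$, in deterministic time $\mathrm{poly}(|\mathbb F|)$ (Guruswami & Sudan, 1999).

## 3. The Construction

Each example carries a locked program that can compute the target. The lock opens when enough labels are stated correctly.

Fix a threshold $\alpha\in(1/2,1]$ and a set $\Lambda$, equal to $\{+1\}$ or $\{\pm1\}$. For $j\le n/2$ let $R=\{0,1\}^{2j}$. A *claim* is a pair $(s,b)\in R\times\Lambda$. It is *true* for a function $f:R\to\{\pm1\}$ if $f(s)=b$. Define the program

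$$
P[f]\big((s_1,b_1),\dots,(s_n,b_n);\,r\big)=
\begin{cases}
f(r),&\text{if the $s_i$ are distinct and at least $\alpha n$ claims are true},\\
\bot,&\text{otherwise}.
\end{cases}
$$

Every circuit is padded to a fixed polynomial size $p(n)$ before obfuscation. The proof of Theorem 4 specifies $p$.

Let $f_K(r)\in\{\pm1\}$ be given by the first bit of $F_K(r)$. For each $j$, each key $K$ and each possible output $\Pi$ of $\mathcal O(P[f_K])$, define

$$
c(x)=\begin{cases}f_K(r),&x=(\Pi,r)\text{ with }r\in R,\\-1,&\text{otherwise}.\end{cases}
$$

These concepts, for all sufficiently large $n$, form the class $\mathcal C(\alpha,\Lambda)$. In the *hard instance with parameter $j$*, the key and obfuscation are random, and examples are $(\Pi,r)$ with $r$ uniform in $R$.

The learner is given in Algorithm 1. The *kind* of an example $(\Pi',r)$ consists of $\Pi'$ and the length of $r$. The constant $c_1$ is sufficiently large in terms of the noise rate, and $c_0$ is sufficiently large in terms of $c_1$.

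**Algorithm 1** Learning $\mathcal C(\alpha,\Lambda)$ from labels

> 1. Draw $s=\lceil c_0(n/\varepsilon)^2\rceil$ labeled examples.
> 2. Let $h_0$ predict the majority label on each example seen at least $c_1\log s$ times, and $-1$ elsewhere.
> 3. For each kind, consider the first occurrences of distinct examples, keeping those whose observed label lies in $\Lambda$. If there are at least $n$, use the first $n$ as claims. Form the hypothesis that predicts $\Pi'(\text{claims};r)$ on examples $(\Pi',r)$ of this kind. It predicts $-1$ on other examples and whenever the evaluation does not return a label.
> 4. Return the hypothesis from Steps 2 and 3 with the fewest mistakes on $\lceil c_1\varepsilon^{-2}\log s\rceil$ fresh labeled examples.

**Lemma 1.** *Algorithm 1 efficiently learns $\mathcal C(1,\{+1\})$ from noiseless labels. It efficiently learns $\mathcal C(\alpha,\{\pm1\})$ at any fixed noise rate $\eta<1-\alpha$.*

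**Proof.** Call an example *usable* if it has the form $(\Pi,r)$ with $r\in R$ and its true label lies in $\Lambda$. Every other example has label $-1$. Call an example *light* if its probability is below $\varepsilon/(8n)$.

Suppose the usable light examples have total probability at least $\varepsilon/4$. Until $n$ distinct usable examples have appeared, each draw produces a new one with probability at least $\varepsilon/8$. By Markov's inequality, Step 1 finds $n$ of them with probability at least $0.99$. Without noise, all the resulting claims are true. With noise and $\Lambda=\{\pm1\}$, the number of true claims is $\mathrm{Binomial}(n,1-\eta)$, which exceeds $\alpha n$ with probability $1-e^{-\Omega(n)}$. Step 3 then produces $c$ itself.

Otherwise, consider $h_0$. By Chernoff bounds and a union bound, two events hold with probability at least $0.98$. Each of the at most $8n/\varepsilon$ examples that are not light appears at least $c_1\log s$ times, and every example appearing that often has the correct majority label. Then $h_0$ errs only on usable light examples, so $\mathrm{err}(h_0)<\varepsilon/4$.

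Finally, a hypothesis $h$ disagrees with a noisy label with probability $\eta+(1-2\eta)\mathrm{err}(h)$. There are at most $s+1$ candidates. By Hoeffding's inequality, Step 4 estimates all these probabilities within $(1-2\eta)\varepsilon/4$ with probability at least $0.99$. It then returns a hypothesis with error at most $\varepsilon$. ■

## 4. Analysis

A learner who sees only constraints must guess one sign per pair, so it seems unable to open the lock. This intuition is not a proof. Obfuscation hides only the difference between programs that compute exactly the same function, and our lock opens on exponentially many inputs.

We will change the hidden labels while leaving the learner's data unchanged. After the change, *every* input that opens the lock will reveal the same short secret. The lock can then be rewritten to check that secret through a one-way function, and finally be removed.

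The following definition describes the freedom we need. A sequence of schemes with group sizes $t=t(n)$ is *$(\beta,\Lambda)$-ambiguous* if there are a constant $q\ge2$ and circuits $\mathsf{Samp}$, of size at most $n^2$ for large $n$, with the following properties. On input $y\in\{\pm1\}^t$ and $n$ random bits, $\mathsf{Samp}$ returns $z$ and label vectors $y^{(1)},\dots,y^{(q)}$ such that:

* **(A1)** The law of $z$ is within negligible total variation distance of $W(\cdot\mid y)$, uniformly in $y$.
* **(A2)** For uniform $y$ and each $\sigma$, the law of $(z,y^{(\sigma)})$ is within negligible total variation distance of that of $(z,y)$.
* **(A3)** In every output, for each position $i$ and each $b\in\Lambda$, at most $\beta q$ values of $\sigma$ have $y^{(\sigma)}_i=b$.

For a fixed scheme and uniform $y$, define its *confidence*

$$
\beta_\Lambda(W)=\max_{z,\ i,\ b\in\Lambda}\Pr[y_i=b\mid z],
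$$

where $z$ ranges over outputs of positive probability.

**Lemma 2.** *(a) For $t\le n$, the scheme $z=(y_1y_i)_{i\le t}$, which reveals all constraints within a group, is $(1/2,\{\pm1\})$-ambiguous. (b) A fixed scheme $W$ is $(\beta,\Lambda)$-ambiguous for every $\beta>\beta_\Lambda(W)$.*

**Proof.** For (a), take $q=2$, $y^{(1)}=y$ and $y^{(2)}=-y$.

For (b), first draw $z\sim W(\cdot\mid y)$. Divide the circle $[0,1)$ into half-open arcs, one for each label vector, whose lengths are the posterior probabilities given $z$. Draw an independent uniform point $U$, and let $y^{(\sigma)}$ be the vector whose arc contains $U+\sigma/q$ modulo 1. This gives (A1) and (A2) exactly.

An arc of length $w$ contains at most $wq+1$ of these points, and there are at most $2^t$ arcs. Thus (A3) holds once $2^t/q\le\beta-\beta_\Lambda(W)$. Making each of the two draws with $\lfloor n/2\rfloor$ random bits, by comparison with fixed thresholds, changes the laws by $O(2^{-n/2})$. It preserves (A3) and gives a circuit of size $O(n)$. ■

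### 4.1. A Code That Can Be Decoded from Any Small Set

The next lemma gives a code of exponential length. On every sufficiently large set of positions, however it was chosen, we can efficiently list all codewords that are not nearly balanced.

**Lemma 3.** *Fix $q\ge2$ and $\xi>0$. For all large $\lambda$ there are a number $\kappa\le\mathrm{poly}(\lambda)$, a circuit*

$$C:\{0,1\}^\lambda\times\{1,\dots,2^\lambda\}\to\{1,\dots,q\}$$

*of size $\mathrm{poly}(\lambda)$, and a decoder with the following property. Given any set $S$ of at least $\kappa$ positions, the decoder lists at most $\mathrm{poly}(\lambda)$ strings. The list includes every $u$ for which the empirical distribution of $(C(u,g))_{g\in S}$ is more than $\xi$ from uniform in total variation. The decoder has circuit size $|S|^2\,\mathrm{poly}(\lambda)$.*

**Proof.** *Constants.* Divide the real line into $q$ intervals of equal standard normal measure. There are an integer $D$ and a rational $\tau>0$ with this property: any distribution whose first $D$ moments are within $2\tau$ of the normal moments assigns the intervals probabilities within $\xi$ of uniform. Otherwise, a sequence of counterexamples would converge to the normal distribution in all moments. It would then converge weakly, which is a contradiction.

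Set

$$
\Gamma=(2D)!,\qquad \theta=\frac{\tau^2}{4\Gamma},\qquad B_0=2(2\lambda)^{D/2},\qquad B=2B_0+2.
$$

Let $J$ be the least power of two exceeding both $\lambda$ and $\lambda DB^6/\theta^3$, and let $\mathbb F$ be the field of size $J$. Let $\mathcal I$ be the family of nonempty subsets of $\mathbb F^2$ with at most $D$ elements. Put $\Delta=|\mathcal I|$ and $\kappa=\Delta^2$. All these numbers are polynomially bounded in $\lambda$.

*The code.* To each position $g$ assign a sign vector $\zeta_g\in\{\pm1\}^{\mathbb F^2}$. Choose these vectors uniformly and $\Delta$-wise independently, as the values of a random polynomial of degree below $\Delta$ over the field of size $2^{J^2}$. They have a common description of size $\mathrm{poly}(\lambda)$.

Regard $u$ as the coefficient list of a polynomial over $\mathbb F$ of degree below $\lambda$, and let $X_u\subset\mathbb F^2$ be its graph. Define $C(u,g)$ to be the index of the interval containing $Z_u(\zeta_g)$, where

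$$
Z_u(\zeta)=J^{-1/2}\sum_{\omega\in X_u}\zeta(\omega).
$$

*A bound for all sets of positions.* Write $\zeta^I=\prod_{\omega\in I}\zeta(\omega)$ and $\mu_I=|S|^{-1}\sum_{g\in S}\zeta_g^I$. We show that the sign vectors can be fixed so that

$$
\sum_{I\in\mathcal I}\mu_I^2\le B^2\qquad\text{for every $S$ with }|S|\ge\kappa.\tag{1}
$$

Take a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal I}$ with at most $5^\Delta$ elements. For $w$ in the net, let $Q_w(\zeta)=\sum_Iw_I\zeta^I$. Then $\|Q_w\|_2=1$ and $|Q_w|\le\sqrt\Delta$. Hypercontractivity with exponent $2\lambda$ and Markov's inequality give $\Pr[|Q_w|>B_0]\le2^{-2\lambda}$.

By $\Delta$-wise independence, the probability that $|Q_w(\zeta_g)|>B_0$ at $\Delta$ or more positions is at most $2^{\lambda\Delta}2^{-2\lambda\Delta}$. Since $5^\Delta2^{-\lambda\Delta}<1$, we can fix the vectors so that this happens for no $w$ in the net. Then

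$$
|\langle w,\mu\rangle|\le B_0+\Delta^{3/2}/|S|\le B_0+1
$$

for every such $w$. The norm of $\mu$ is at most twice the largest of these inner products, which proves (1).

*The decoder.* Compute

$$
H=\Big\{\omega\in\mathbb F^2:\ \sum_{I\in\mathcal I,\ I\ni\omega}\mu_I^2\ge\theta/J\Big\}.
$$

By (1), $|H|\le DB^2J/\theta$. Use the Guruswami–Sudan algorithm to list all $u$ with $|X_u\cap H|>\sqrt{\lambda|H|}$.

*Correctness.* Suppose the symbols of $u$ on $S$ are more than $\xi$ from uniform. For large $\lambda$, the first $D$ moments of $Z_u$ under uniform signs are within $\tau$ of the normal moments. Hence, for some $d\le D$, the average of $Z_u(\zeta_g)^d$ over $S$ differs from $\mathbb EZ_u^d$ by more than $\tau$.

Expand $Z_u^d=\sum_{I\subseteq X_u,\,|I|\le d}\psi_I\zeta^I$. The coefficient $\psi_I$ depends only on $|I|$, and $\sum_I\psi_I^2=\mathbb EZ_u^{2d}\le\Gamma$. The difference of moments equals $\sum_{I\ne\emptyset}\psi_I\mu_I$.

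Let $\rho=|X_u\cap H|/J$. The sets $I\subseteq X_u$ that contain a point outside $H$ have total $\mu_I^2$ at most $J\cdot\theta/J=\theta$. The remaining nonempty sets have total $\psi_I^2$ at most $\rho\Gamma$, because at most a fraction $\rho$ of the subsets of $X_u$ of any given positive size lie inside $H$. Applying Cauchy–Schwarz to the two parts gives

$$
\tau<\sqrt{\Gamma\theta}+B\sqrt{\rho\Gamma}=\tau/2+B\sqrt{\rho\Gamma}.
$$

Thus $|X_u\cap H|>\theta J/B^2$. By the choice of $J$, this exceeds $\sqrt{\lambda|H|}$, so $u$ is listed. ■

### 4.2. Ambiguous Supervision Is Pseudorandom

We compare two experiments. Each reveals $\ell$ labeled examples and a prescribed number of observations from a scheme, with $M$ examples in total.

* In the *real* experiment, the data come from the hard instance with parameter $j$.
* In the *ideal* experiment, $\Pi$ is an obfuscation of the program that always returns $\bot$. The points $r$ are uniform, and all labels are independent fair signs.

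**Theorem 4.** *Suppose Assumption A holds. Fix $\beta<\alpha$ and $\delta\in(0,1)$, and put $\nu=(\alpha-\beta)/(1-\beta)$. Consider a $(\beta,\Lambda)$-ambiguous scheme with $t\le n^{1-\delta}$. If $\ell\le(\nu-\delta)n$, $j=O(\log n)$ and $M\le2^j$, then every polynomial-size circuit family distinguishes the two experiments with advantage at most $M^2/2^j+n^{-\omega(1)}$.*

**Proof.** Apply Lemma 3 with the scheme's $q$ and with $\xi=(1-\beta)\delta/4$. Take $\lambda=\lfloor n^{\delta'}\rfloor$, where $\delta'>0$ is small enough that $\kappa$, the other $\mathrm{poly}(\lambda)$ bounds in that lemma, and the circuit size of $\varphi$ are all at most $n^{\delta/2}$. Note that $|R|=4^j$ is polynomial in $n$, so $|R|\le2^\lambda$ for large $n$. We pass from the real experiment to the ideal one in five steps.

*Step 1: give the sample a short description.* With independent keys $K_1,K_2$, define a permutation of $R=\{0,1\}^j\times\{0,1\}^j$ by

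$$
\pi(i,i')=(i\oplus F_{K_2}(w),\,w),\qquad w=i'\oplus F_{K_1}(i).
$$

Both $\pi$ and its inverse are efficiently computable. Order the inputs by $i+2^ji'$, and list $R$ in the corresponding order of images.

Use the first $M$ listed points as the sample. These have $i'=0$ and distinct values of $i$. With truly random functions in place of $F_{K_1}$ and $F_{K_2}$, their second halves are independent and uniform. When the second halves are distinct, the first halves are independent and uniform too. This change therefore costs at most $M^2/2^{j+1}$ plus a negligible amount.

Call the first $\ell$ listed points *fixed*. Divide the rest of the entire list into consecutive groups $1,\dots,G$ of size $t$, and call the fewer than $t$ leftover points fixed as well. Let $y_g$ be the vector of values of $f_K$ on group $g$. With another independent key $K'$, set

$$
(z_g,y_g^{(1)},\dots,y_g^{(q)})=\mathsf{Samp}\big(y_g;F_{K'}(g)\big).
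$$

Report $z_g$ for each observed group. By (A1) and pseudorandomness, this change is indistinguishable. The reported points, labels and outputs now stay unchanged until Step 5. Only the program changes.

*Step 2: encode a secret in the hidden labels.* Draw a uniform $u\in\{0,1\}^\lambda$. For $0\le k\le G$, let $f^{u,k}$ assign the vector $y_g^{(C(u,g))}$ to each group $g\le k$, and agree with $f_K$ elsewhere. Thus $f^{u,0}=f_K$. Write $f^u=f^{u,G}$.

We claim that the experiments using $\mathcal O(P[f^{u,k-1}])$ and $\mathcal O(P[f^{u,k}])$ are indistinguishable. Fix $u$, $K_1$ and $K_2$. Puncture $K$ at the points of group $k$, and puncture $K'$ at $k$. Rewrite each program using the punctured keys, with its label vector for group $k$ stored explicitly. Neither function changes, so obfuscation hides the rewriting.

Both experiments now apply the same efficient procedure to the punctured keys and one additional pair. That pair is $(z_k,y_k)$ in the first experiment and $(z_k,y_k^{(C(u,k))})$ in the second. By the security of puncturing, we may replace $y_k$ and $F_{K'}(k)$ by independent uniform values. By (A2), the two pairs then have negligible statistical distance. This proves the claim.

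The bound is uniform in $k$, because security holds against circuits, which may use the worst $k$ for each $n$. Since $G$ is polynomial, we may replace the original program by $P[f^u]$.

*Step 3: remove the secret from the program.* Draw a uniform $v\in\{0,1\}^\lambda$, and put $Y=\varphi(u)$ and $e=\langle v,u\rangle$. Define a program $P'$ that contains the four keys and $(Y,v,e)$, but not $u$. It works as follows.

1. If the points in the claims are not distinct, return $\bot$.
2. For each claim $(s,b)$ whose point is not fixed, find its group $g$ and position $i$, and compute $\Sigma=\{\sigma:y^{(\sigma)}_{g,i}=b\}$. Sort these claims into *cells* according to $(i,\Sigma)$. The claims in one cell belong to distinct groups.
3. For each cell with at least $\kappa$ claims, run the decoder on its set of group indices.
4. If some listed $u'$ satisfies $\varphi(u')=Y$ and $\langle v,u'\rangle=e$, return the output of $P[f^{u'}]$ on the given input. Otherwise return $\bot$.

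We show that $P'$ and $P[f^u]$ agree on every input. By injectivity, only $u$ can pass the last test. It is therefore enough to show that $P[f^u]$ returns $\bot$ whenever the points are distinct and $u$ appears in none of the lists.

A claim about group $g$ in cell $(i,\Sigma)$ is true for $f^u$ exactly when $C(u,g)\in\Sigma$. By (A3), $|\Sigma|\le\beta q$. Since $u$ was not listed, Lemma 3 shows that at most a fraction $\beta+\xi$ of the claims in each decoded cell are true.

Let $L$ count the remaining claims. They concern fixed points or lie in cells of size below $\kappa$. For large $n$,

$$
L\le\ell+t+t2^q\kappa\le(\nu-\delta/2)n.
$$

The number of true claims is therefore at most

$$
L+(\beta+\xi)(n-L)\le\beta n+(1-\beta)L+\xi n\le\alpha n-\frac{(1-\beta)\delta n}{4}<\alpha n.
$$

So $P[f^u]$ returns $\bot$, as required. We may thus replace its obfuscation by $\mathcal O(P')$.

*Step 4: close the lock.* The experiment now depends on $u$ only through $(Y,v,e)$. Replace $e$ by $1\oplus e$. This is indistinguishable by the Goldreich–Levin theorem, since $n$ is polynomial in $\lambda$. No string now passes the last test of $P'$, so $P'$ always returns $\bot$. We may replace its obfuscation by that of the constant program.

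*Step 5: restore independent randomness.* The program no longer depends on any key. Replace $F_K$ and $F_{K'}$ by random functions. The sample points are distinct, so their labels become independent fair signs. Use (A1) to restore the channel $W$. Finally, restore independent uniform points, at a cost of $M^2/2^{j+1}$ plus a negligible amount. This is the ideal experiment, and adding the costs gives the stated bound.

It remains to specify the padding. Each program above stores a constant number of keys, possibly punctured at up to $n$ inputs, and $O(n)$ other bits. It makes $O(n^2)$ calls to the pseudorandom functions, $\mathsf{Samp}$, $C$, $\varphi$ and the decoder. By the choice of $\lambda$, each of these has size bounded by a fixed polynomial in $n$. Hence one polynomial $p(n)$ bounds all the programs for large $n$, and it does not depend on the scheme, $\delta$, $j$ or $M$. This is the polynomial used in Section 3. ■

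**Corollary 5.** *Under Assumption A, let the scheme and $\ell$ be as in Theorem 4. Fix $a\ge1$ and take $j=\lceil(4a+3)\log_2n\rceil$. Every polynomial-time learner that receives $\ell$ labeled examples and at most $n^a$ observations from the hard instance satisfies, for large $n$,*

$$
\mathbb E\,\big|\mathrm{err}(h)-\tfrac12\big|\le n^{-a}.
$$

**Proof.** Apply Theorem 4 with $\delta/2$ and two additional labeled examples $(x,y)$ and $(x',y')$, which are withheld from the learner. Accept if $h(x)h(x')=yy'$. The acceptance probability is $1/2$ in the ideal experiment and $\frac12+\frac12\mathbb E(1-2\,\mathrm{err}(h))^2$ in the real one. Since $M\le2n^{a+1}$ for large $n$,

$$
\mathbb E(1-2\,\mathrm{err}(h))^2\le8n^{-2a-1}+n^{-\omega(1)}.
$$

The result follows from Jensen's inequality. ■

### 4.3. Combining Labels and Constraints

A *design* is a graph with some marked vertices, chosen before the data are drawn. Each vertex receives an independent example. The learner sees all examples, the true labels of the marked vertices, and the true constraint on every edge. Independent pairs together with separate labeled examples correspond to a matching and isolated marked vertices.

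**Theorem 6.** *Suppose Assumption A holds. Fix $\eta\in[0,1/2)$, and put $\alpha=3/4-\eta/2$ and $m=(1/2-\eta)n$. The class $\mathcal C(\alpha,\{\pm1\})$ is efficiently learnable under every distribution from labels with noise rate $\eta$. For all constants $a\ge1$ and $\delta\in(0,1)$, its hard instance with $j=\lceil(4a+3)\log_2n\rceil$ has the following properties.*

*(i) From $(1+\delta)m$ noiseless labels, or from a connected component of at least that size, a polynomial-time learner finds the target exactly with probability $1-o(1)$.*

*(ii) Consider a design with at most $n^a$ vertices. Suppose the components containing a marked vertex have at most $(1-\delta)m$ vertices in total, and every other component has at most $n^{1-\delta}$ vertices. Then every polynomial-time learner satisfies $\mathbb E|\mathrm{err}(h)-1/2|\le n^{-a}$ for large $n$.*

*In particular, the class is not efficiently learnable from pairwise constraints.*

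**Proof.** Since $1/2<\alpha<1-\eta$, learnability follows from Lemma 1.

For (i), take $\ell=\lceil(1+\delta)m\rceil\le n$ labeled examples. Their points are distinct with probability $1-o(1)$. Use them as claims, and add random claims about $n-\ell$ other points. The expected number of true claims is $(n+\ell)/2\ge\alpha n+\delta m/2$. By Hoeffding's inequality the lock opens with probability $1-o(1)$, and $\Pi$ then computes $f_K$. A connected component determines its labels up to one sign, so in that case the learner tries both signs.

For (ii), simulate the marked components using labeled examples. Simulate each remaining component using part of one group from the scheme in Lemma 2(a), with $t=\lfloor n^{1-\delta}\rfloor$. Here $\beta=1/2$, so $\nu=2\alpha-1=m/n$. Corollary 5 applies with $\delta\nu$ in place of $\delta$. ■

### 4.4. Which Schemes Can Replace Labels

Call a fixed scheme *universal* if every class that is efficiently learnable from labels is efficiently learnable from it. Say that it *certifies* $b\in\{\pm1\}$ if there are a possible output $z$ and a position $i$ such that $W(z\mid y)>0$ implies $y_i=b$.

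**Theorem 7.** *Under Assumption A, a fixed scheme for binary labels is universal if and only if it certifies both labels. The "if" direction needs no assumption.*

**Proof.** Suppose $W$ fails to certify some label. Exchanging the names of the labels if necessary, assume it is $+1$. Then $\beta_{\{+1\}}(W)<1$, so by Lemma 2(b) the scheme is $(\beta,\{+1\})$-ambiguous for some $\beta<1$.

The class $\mathcal C(1,\{+1\})$ is efficiently learnable by Lemma 1. An efficient learner from $W$, run with $\varepsilon=1/4$, would use at most $n^a$ observations for some $a$ and would satisfy $\mathbb E|\mathrm{err}(h)-1/2|\ge1/6$. This contradicts Corollary 5.

Conversely, suppose $(z_b,i_b)$ certifies $b$ for each $b$. Let $w$ be the smallest positive entry of $W$. Take a learner that achieves error $\varepsilon/2$ with probability $0.9$ from $s$ labels. For each $b$, draw a separate batch of $\lceil40s/(w\varepsilon^t)\rceil$ observations. Whenever the output is $z_b$, keep the example in position $i_b$. The channel depends only on the labels, so the kept examples are independent draws from $P_X$ conditioned on label $b$.

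If both batches yield at least $s$ examples, run the learner on the equal mixture of the two conditional distributions. Otherwise return a constant. Error at most $\varepsilon/2$ under the mixture implies error at most $\varepsilon$ under $P_X$. The probability that the learner is run and fails is at most $0.1$.

If one label has probability below $\varepsilon$, a constant has sign-insensitive error below $\varepsilon$. If both have probability at least $\varepsilon$, each $z_b$ has probability at least $w\varepsilon^t$. By Markov's inequality for the waiting times, both batches then yield $s$ examples with probability at least $0.95$. In either case the procedure succeeds with probability at least $0.85$. ■

**Corollary 8.** *Under Assumption A, if a fixed scheme satisfies $\beta_{\{\pm1\}}(W)<1-\eta$, then some class is efficiently learnable from labels with noise rate $\eta$ but not from $W$. In particular, for all $0\le\eta<\eta'<1/2$, some class is efficiently learnable at noise rate $\eta$ but not at rate $\eta'$.*

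**Proof.** Choose $\beta_{\{\pm1\}}(W)<\beta<\alpha<1-\eta$. Apply Lemma 1, Lemma 2(b) and Corollary 5 to $\mathcal C(\alpha,\{\pm1\})$. Labels with noise rate $\eta'$ have confidence $1-\eta'$. ■

## 5. Examples

Theorem 7 reduces universality to a finite calculation: both confidences must equal 1. The table lists common schemes. In every row the examples are independent and the parameters are fixed. The negative answers use Assumption A.

| Scheme | $\beta_{\{+1\}}$ | $\beta_{\{-1\}}$ | Universal |
|---|---|---|---|
| Pairwise constraints | $1/2$ | $1/2$ | No |
| All constraints in a group of size $t$ | $1/2$ | $1/2$ | No |
| Labels with noise rate $0<\eta<1/2$ | $1-\eta$ | $1-\eta$ | No |
| Only positive labels revealed, each with probability $0<w<1$ | $1$ | $1/(2-w)$ | No |
| Whether a bag of size $t\ge2$ contains a positive example | $2^{t-1}/(2^t-1)$ | $1$ | No |
| Number of positive examples in a bag | $1$ | $1$ | Yes |
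| Whether $y_1<y_2$, $y_1=y_2$ or $y_1>y_2$ | $1$ | $1$ | Yes |

## 6. Related Work

Zhang and Yan (2007) lift pairs to outer products and recover a linear classifier from the resulting least squares problem. Bar-Hillel and Weinshall (2003) relate the sample complexities of learning from constraints and from labels. Bao et al. (2018) give risk estimators based on similar pairs and unlabeled data. Bao et al. (2022) give the exact relation between pairwise error and sign-insensitive error, which we use in Section 2 and Corollary 5. These results provide statistical guarantees or algorithms for particular models. We know of no earlier superpolynomial separation between binary labels and independent pairwise constraints.

For symmetric label noise, a separation from noiseless labels follows from the conjectured hardness of learning noisy parities (see Blum et al., 2003). That example does not separate pairs from labels, since a constraint on a parity is another linear equation. Cryptography has also been used to separate PAC learning from online learning (Blum, 1994) and from private learning (Bun & Zhandry, 2016). The idea that additional labeled examples can release a computational secret appears in Decatur et al. (1999).

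Our lock resembles the evasive functions of Barak et al. (2014). Step 2 of Theorem 4 uses the punctured programming method of Sahai and Waters (2014), applied one input at a time as in Canetti et al. (2015). Step 1 uses the Feistel construction studied by Luby and Rackoff (1988). Holmgren et al. (2021) use list-recoverable codes to handle exponentially many accepting tuples in a different cryptographic problem. Lemma 3 is a form of extractor code (Ta-Shma & Zuckerman, 2004). The feature needed here is that it can be decoded from an arbitrary set of polylogarithmically many positions, in time polylogarithmic in the code length.

## 7. Conclusion and Future Work

Assuming indistinguishability obfuscation and injective one-way functions, there is no general efficient way to replace labels by pairwise constraints. For the classes constructed here, independent constraints cannot replace a constant fraction of the labels, although very noisy labels are enough to learn. Among fixed schemes for binary labels, exactly those that certify both labels preserve all efficient learning.

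The hard classes are artificial, and our results give no lower bound for linear classifiers. It would be valuable to find a natural class with the same behavior, to weaken the cryptographic assumption, and to extend Theorem 7 to more than two labels.
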